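\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Source Coding with Free Bits: An Exchange-Free Proof\\
that the Early Stopping Huffman Algorithm Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source with a finite alphabet is described by a free label with $k$ possible
values, followed by a binary prefix-free codeword that is paid for by the bit.
Ahmadypour and Gohari proved that Huffman's algorithm, stopped when $k$ sets
remain, minimizes the expected cost. We give a shorter, self-contained proof.
It moves the first paid bit into the label and bounds the saving with one
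observation: the $k$ sets that the algorithm returns are the $k$ heaviest that
it ever holds. No codewords are exchanged, and the source is never modified.
The case $k=1$ proves the optimality of ordinary Huffman codes.
\end{abstract}

\section{Introduction}
An encoder must convey a random symbol $X$, drawn from an alphabet of size $n$,
without error. It sends a label $A=f(X)\in\{1,\ldots,k\}$ at no charge, and then
pays for each bit of a prefix-free codeword that identifies $X$ among the
symbols with that label. The main theorem of Ahmadypour and Gohari
\cite[Theorem~5]{ag} states that, for $n>k\geq2$, an optimal $f$ is found by
performing the first $n-k$ merges of Huffman's algorithm \cite{huffman}. This
\emph{early stopping Huffman algorithm} had been used in \cite{cgv} to maximize
the entropy of $A$ approximately.

We reprove this theorem for all $n>k\geq1$, all source distributions on $n$
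symbols, and all ways of breaking ties. The proof uses no outside result, not
even the optimality of Huffman codes.

\subsection{Earlier proofs}
The proof in \cite{ag} has two parts. An exchange argument with several cases
shows that some optimal $f$ gives the same label to the two least likely
symbols. These symbols are then fused, and the solutions for the smaller source
are matched with those for the original one.

In the language of trees, the theorem says that $n-k$ Huffman merges build a
forest of $k$ trees with least weighted path length. This form goes back to Hu
and Tucker \cite{ht}; see also the exercises in \cite[Section~2.3.4.5]{knuth}
and the related inequalities of Glassey and Karp \cite{gk}.\footnote{These
three attributions are from memory. We have not compared our argument with the
proofs printed there.} It is also used in recent work on dynamic Huffman coding
\cite[Section~10]{ss}.

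The simplest earlier proof that we know is the textbook proof for Huffman codes
\cite[Section~5.8]{ct}, applied to a forest. It has three steps:
\begin{enumerate}
\item\label{normal}[\emph{Normalization}] Show that an optimal forest can be
taken to have two sibling leaves at the greatest depth.
\item[\emph{Exchange}] Swap the two lightest symbols into these leaves, allowing
for the possibility that they already occupy one or both, and check that the
cost does not increase.
\item\label{contract}[\emph{Contraction}] Fuse the two symbols, and transfer
forests and costs in both directions between the old source and the new one.
\end{enumerate}
The details needed for a single tree are worked out in \cite{blanchette}.

\subsection{The new proof}
Our proof needs none of Steps \ref{normal}--\ref{contract}. We fix the source
and one run of the algorithm, and use induction on the number of labels. Given
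any competing code, we make its first paid bit free, which creates some extra
labels. The competitor saves at least as much from this change as the algorithm
saves from the same number of extra labels. This one inequality completes the
induction.

Both ingredients have precedents. Erasing first bits amounts to deleting the
roots of a forest. That operation underlies the dynamic program of Larmore and
Przytycka \cite{lp}, as presented in \cite{gz} and applied in \cite{bgss} to
codes that are penalized for bits beyond a given depth. Lemma~\ref{heavy} is a
form of the familiar fact that Huffman's algorithm removes sets in order of
weight, which is the easy direction of Gallager's sibling property
\cite{gallager}. An equivalent identity appears in \cite[Section~3.4]{ss}. Our
contribution is to observe that these two facts alone prove the optimality of
the greedy algorithm. We are not aware of an earlier proof of this form.

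Section~\ref{prelim} fixes the notation, and Section~\ref{coding} contains the
whole proof. Section~\ref{partition} states the consequence for number
partitioning.

\section{Preliminaries}\label{prelim}
Let $X$ take values in $\mathcal{X}=\{1,\ldots,n\}$ with probabilities
$\beta_1,\ldots,\beta_n\geq0$. The \emph{weight} of a set
$B\subseteq\mathcal{X}$ is $P(B)=\sum_{x\in B}\beta_x$.

\begin{definition}
A \emph{$k$-scheme} divides $\mathcal{X}$ into $k$ groups, some possibly empty,
and gives each symbol $x$ a binary codeword $c(x)$, possibly the empty word.
Within a group, no symbol's codeword may be a prefix of another's. The
\emph{cost} of the scheme is $\sum_x\beta_x|c(x)|$.
\end{definition}

The \emph{Huffman code} of a group is built by starting from its singletons,
with empty codewords, and merging two lightest sets until one set is left. Each
merge prepends $0$ to the codewords in one of the two sets and $1$ to those in
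the other. A merge therefore adds the weight of the union to the cost. Ties do
not affect the cost, since they do not affect the list of weights.

\section{The Source Coding Problem}\label{coding}
For $f:\mathcal{X}\to\{1,\ldots,k\}$ and $A=f(X)$, give each nonempty group
$f^{-1}(i)$ its Huffman code. The cost of this $k$-scheme is the quantity
$L(X|A)$ of \cite{ag}, because conditioning on $A=i$ only rescales the weights
in that group, and a group of weight zero contributes nothing. The problem is
\begin{equation}\label{problem}
\min_{f:\mathcal{X}\to\{1,\ldots,k\}}L(X|A).
\end{equation}

\begin{algorithm}[ht]
Start with the list of sets $\{1\},\ldots,\{n\}$\;
\While{the list has more than $k$ sets}{
  Remove two lightest sets, breaking ties arbitrarily, and insert their union\;
}
Return the remaining sets as the groups\;
\caption{Early Stopping Huffman Algorithm}\label{alg}
\end{algorithm}

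Fix a run of Algorithm~\ref{alg}, and continue it until one set is left. Let
$U_j$ be the union formed when the list shrinks from $j+1$ sets to $j$ sets.
For every $k\geq1$, put
\begin{equation}\label{Lk}
L_k=\sum_{k\leq j<n}P(U_j),
\end{equation}
so that $L_k=0$ for $k\geq n$.

An example shows the idea. Take $k=3$ and the weights $(1,2,3,4,5,9)$, in units
of $1/24$. The algorithm proceeds as
\[
(1,2,3,4,5,9)\mapsto(\mathbf{3},3,4,5,9)\mapsto(4,5,\mathbf{6},9)
\mapsto(6,\mathbf{9},9).
\]
Suppose that a competitor uses the groups $(5)$, $(1,9)$ and $(2,3,4)$. If its
first bit becomes free, it has five groups and saves $24-5$. With five groups,
the algorithm skips its last two merges and saves $6+9$. The competitor saves
at least as much because $5+6+9\leq24$, and this holds because no three sets
seen in the run outweigh the three final ones.

\begin{theorem}\label{main}
Let $\beta_1,\ldots,\beta_n\geq0$ sum to one, and let $n>k\geq1$. The partition
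returned by Algorithm~\ref{alg} has $L(X|A)=L_k$, and every $k$-scheme costs at
least $L_k$. In particular, this partition attains the minimum in
\eqref{problem}.
\end{theorem}

We first prove the observation that ended the example.

\begin{lemma}\label{heavy}
Let $n>k\geq1$. The weights of any $k$ or fewer of the sets
$\{1\},\ldots,\{n\},U_{n-1},\ldots,U_k$ add up to at most one.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{heavy}]
Each of these sets is either removed or returned by Algorithm~\ref{alg}. A
removed set is no heavier than any member of the list just after its merge, and
every returned set contains a member of that list. So the $k$ returned sets are
the $k$ heaviest, up to ties. They partition $\mathcal{X}$, so their weights
add up to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Each merge joins two lightest sets of the list, and hence two lightest sets of
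the returned group in which it takes place. So the merges build a Huffman code
on every returned group, and $L(X|A)=L_k$.

We show by downward induction on $k$ that every $k$-scheme costs at least
$L_k$. For $k\geq n$ this holds because $L_k=0$. Let $k<n$, and take a
$k$-scheme of cost $C$. Let $t$ be the number of groups with two or more
symbols, and let $Z$ be the set of symbols that are alone in their groups. Then
$t\geq1$ and $|Z|\leq k-t$.

In those $t$ groups, the prefix condition rules out the empty codeword. Split
each of them in two according to the first bit of the codeword, and erase that
bit. The result is a $(k+t)$-scheme in which exactly the symbols outside $Z$
have lost one bit. By the induction hypothesis,
\begin{equation}\label{one}
C\geq L_{k+t}+1-P(Z).
\end{equation}
By \eqref{Lk}, $L_k-L_{k+t}$ is the sum of the weights of at most $t$ of the
unions $U_k,\ldots,U_{n-1}$. Also, $P(Z)$ is the sum of the weights of at most
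$k-t$ singletons. Lemma~\ref{heavy} therefore gives
\begin{equation}\label{two}
1\geq L_k-L_{k+t}+P(Z).
\end{equation}
Adding \eqref{one} and \eqref{two} yields $C\geq L_k$.
\end{proof}

\begin{remark}
The competing scheme need not use Huffman codes. For $k=1$,
Theorem~\ref{main} is thus Huffman's theorem \cite{huffman} that no binary
prefix-free code has smaller expected length than a Huffman code.
\end{remark}

\section{Number Partition Problem}\label{partition}
Suppose that $n$ positive numbers with sum $M$ are to be divided into $k<n$
groups. The \emph{compression objective} of \cite[Section~4.1]{ag} is $L(X|A)$,
where the probabilities of $X$ are the given numbers divided by $M$, and $A$ is
the group of $X$. Dividing by $M$ changes none of the comparisons made by
Algorithm~\ref{alg}. By Theorem~\ref{main}, the algorithm applied to the
original numbers minimizes this objective. The minimum is $1/M$ times the total
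of the $n-k$ sums that it forms.

The principle of optimality and the $\alpha$-divergence bounds in
\cite[Theorems~7 and~10]{ag} concern other objectives and are not treated here.

\section{Conclusion}
We proved that the early stopping Huffman algorithm is optimal for a finite
source with one free label and binary prefix-free paid codewords. The proof
combines one property of the algorithm, that it returns its heaviest sets, with
one operation on a competing scheme, the erasure of first bits. Together they
replace the normalization, exchange and contraction steps of the usual
argument.

\begin{thebibliography}{13}

\bibitem{ag}
N.~Ahmadypour and A.~Gohari, ``Source coding with free bits and the multi-way
number partitioning problem,'' arXiv:2009.02710, 2020. Numbering refers to the
version dated January 30, 2026.

\bibitem{huffman}
D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,''
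\emph{Proceedings of the IRE}, vol.~40, no.~9, pp.~1098--1101, 1952.

\bibitem{cgv}
F.~Cicalese, L.~Gargano, and U.~Vaccaro, ``Bounds on the entropy of a function
of a random variable and their applications,'' \emph{IEEE Transactions on
Information Theory}, vol.~64, no.~4, pp.~2220--2230, 2018.

\bibitem{ht}
T.~C. Hu and A.~C. Tucker, ``Optimal computer search trees and variable-length
alphabetical codes,'' \emph{SIAM Journal on Applied Mathematics}, vol.~21,
no.~4, pp.~514--532, 1971.

\bibitem{knuth}
D.~E. Knuth, \emph{The Art of Computer Programming}, vol.~1, 3rd~ed.
Addison-Wesley, 1997.

\bibitem{gk}
C.~R. Glassey and R.~M. Karp, ``On the optimality of Huffman trees,''
\emph{SIAM Journal on Applied Mathematics}, vol.~31, no.~2, pp.~368--378, 1976.

\bibitem{ss}
M.~Seddighin and S.~Seddighin, ``Fully dynamic Huffman coding in truly
sublinear time,'' arXiv:2612.34503, 2026.

\bibitem{ct}
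T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{blanchette}
J.~C. Blanchette, ``Proof pearl: Mechanizing the textbook proof of Huffman's
algorithm,'' \emph{Journal of Automated Reasoning}, vol.~43, no.~1, pp.~1--18,
2009.

\bibitem{lp}
L.~L. Larmore and T.~M. Przytycka, ``Constructing Huffman trees in parallel,''
\emph{SIAM Journal on Computing}, vol.~24, no.~6, pp.~1163--1169, 1995.

\bibitem{gz}
M.~Golin and Y.~Zhang, ``A dynamic programming approach to length-limited
Huffman coding,'' arXiv:0806.4899, 2008.

\bibitem{bgss}
S.~Banchhor, R.~Gajjala, Y.~Sabharwal, and S.~Sen, ``Generalizations of length
limited Huffman coding for hierarchical memory settings,'' arXiv:2010.05005,
2020.

\bibitem{gallager}
R.~G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Transactions
on Information Theory}, vol.~24, no.~6, pp.~668--674, 1978.

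\end{thebibliography}
\end{document}
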